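# Temporal Starvation in CSMA Rings and Lines: Sharp Limits Beyond the Trap Theory

Claude

*Autonomous unpublished manuscript*

*Abstract*— The trap theory of Kai and Liew suggests that long CSMA rings are free of temporal starvation. On an even ring of $N$ links the trap duration vanishes as $N$ grows, and on an odd ring they find no trap. This paper proves lower bounds that show otherwise, together with matching upper bounds. We use the idealized CSMA model with saturated links, exponential timers and fixed access intensities. On an even ring with common intensity $\rho$, a link's mean wait for the channel is asymptotic to $\pi\rho/(8\ln\min\{N,\sqrt\rho\})$ as $N,\rho\to\infty$ at arbitrary relative speeds. We also find the exact asymptotics for odd rings. Tuning the intensities link by link does not help. On a line of at least $3/\varepsilon$ links, each sensing its nearest neighbors and receiving throughput at least $1/2-\varepsilon$, the best achievable mean wait of the worst link is asymptotic to $\pi/(128\varepsilon^2\ln(1/\varepsilon))$ as $\varepsilon\to0$. For every larger fixed sensing range, the corresponding optimum is $\Theta(\varepsilon^{-2})$.

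## I. INTRODUCTION

A link in a carrier-sense-multiple-access (CSMA) network suffers from *temporal starvation* if its long-run throughput is good but it is shut out of the channel for long periods. Kai and Liew [1] explain this by *traps*, which are sets of states that the network is slow to leave. A trap that silences a link gives a lower bound on how long the link starves.

Rings are a principal example in [1]. Let $\rho$ be the access intensity, the mean packet duration divided by the mean backoff time. On a ring of $N=2L$ links, [1, eq. (15)] gives the mean trap duration

$$T_V=\frac{\rho}{L(L-1)}+\frac1{L-1}.\tag{1}$$

From (1) and simulations, [1] concludes that starvation fades as the ring grows. For odd rings it finds no trap and concludes that there is no temporal starvation.

We ask how far the lower bound (1) can be raised, and how much starvation remains under the best choice of intensities. The paper makes two contributions.

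1. We determine the starvation time on rings, including its leading constant, uniformly in the network size.
2. We determine the optimal trade-off between throughput and starvation on long lines near capacity, over all fixed intensities.

For the first, the true decay with size is $1/\ln N$ instead of $1/N^2$, and it stops at $N\approx\sqrt\rho$. For $N\ge\sqrt\rho$ and $\rho\to\infty$, rings of either parity have mean wait asymptotic to $\pi\rho/(4\ln\rho)$.

For the second, the known fair intensities are optimal. With nearest-neighbor sensing this holds up to a factor $1+o(1)$, and the lower bound extends to long paths in trees. With a larger fixed sensing range it holds up to a constant factor.

All results assume saturated links and exponential backoff and transmission times.

**Related Work**

Besides [1], the closest work is [2]. It computes ring throughputs exactly and studies our starvation metric by simulation. For rings of 16 to 64 links at moderate $\rho$, it reports values below ten packet times. It gives no growth law for rings.

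Transition times were later analyzed for complete partite graphs [3], grids [4], bipartite graphs [5] and general multi-channel networks [6]. These papers fix the graph and let the intensities grow. For example, [6, Theorem 5.1] identifies the integer exponent of $\rho$ in the transition time between maximum independent sets. Such limits do not describe a ring that is long compared with $\sqrt\rho$. Ref. [7] gives lower bounds on queueing delay and mixing time, which are different quantities. The fair intensities on a line are due to [8].

The picture of domain walls that diffuse, annihilate and nucleate is standard for the kinetic Ising chain; [9] constructs its continuum limit. The variational principle and the use of flows and paths are classical [10], as is the logarithmic conductance of a planar wedge. Our main technical step is a test function that captures this conductance exactly while tolerating any number of walls and arbitrary intensities.

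Section II explains the mechanism and Section III gives the model. Section IV treats a common intensity, Section V treats arbitrary intensities, and Section VI concludes. The theorems are proved in the appendices.

## II. MOTIVATION AND QUALITATIVE OVERVIEW

This section is informal, and no proof relies on it.

For large $\rho$, a ring consists of long stretches in which either the odd or the even links transmit. Two stretches meet at a *wall*, a pair of adjacent idle links. A wall moves when a link beside it finishes a packet and loses the channel to its neighbor. Walls therefore perform random walks.

Suppose that link 0 lies in an odd stretch. The trap in (1) ends whenever any two of its links are idle together, which almost never helps link 0. What can help is the birth of a *droplet*, a short even stretch between two new walls. Droplets are born at a rate of order $1/\rho$ per link. One born at distance $r$ reaches link 0 before it collapses with probability of order $1/r$.

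Summing over $r$ gives an access rate of order $(\ln M)/\rho$. The cutoff $M$ is the smaller of the ring size and the typical wall spacing $\sqrt\rho$. Thus enlarging the network gains only a logarithm.

## III. SYSTEM MODEL

### A. The idealized CSMA network

Links are the vertices of a finite contention graph. A state $s$ is an independent set, and $x_j=1$ if link $j$ is active, that is, if $j\in s$. An active link ends its packet at rate 1. An idle link $j$ with no active neighbor starts a packet at rate $\rho_j>0$.

The process is reversible, with stationary law $P_s\propto\prod_{j\in s}\rho_j$, and we always start it from this law. The throughput of link $j$ is $\theta_j=E[x_j]$. The letters $c,C$ denote positive constants that may change from line to line.

### B. Equilibrium analysis

Along a path of consecutively labeled links, there is a *wall at position $e$* if $x_{e-1}=x_e=0$. Its probability is $\delta_e=1-\theta_{e-1}-\theta_e$.

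For a common intensity $\rho$, put $D=\sqrt{1+4\rho}$ and $\xi=\operatorname{artanh}(1/D)$. The ring throughput formula [2, eq. (8)] says that $\delta=\tanh(N\xi)/D$ for even $N$ and $\delta=\coth(N\xi)/D$ for odd $N$. Since $1/D\le\xi\le D/(4\rho)$,

$$\delta\le\frac{\min\{N,\sqrt\rho\}}{2\rho}\quad(N\text{ even}),\qquad \delta\le\frac1D+\frac1N\quad(N\text{ odd}).\tag{2}$$

### C. Measuring starvation

***Definition of the mean wait:*** Let $\tau_i$ be the first time $t\ge0$ at which link $i$ is active. Its mean wait is $W_i=E[\tau_i]$.

The unified definition of starvation in [1, Appendix E] uses the mean residual access time $E[X_i]$, where $X_i$ is the time until link $i$ next *starts* a packet. Lemma 1 shows that the two differ by exactly one packet time.

Write $\Delta_jf(s)=f(s\setminus\{j\})-f(s)$ and

$$\mathcal E(f)=E\sum_j(\Delta_jf)^2.\tag{3}$$

This is the energy of $f$ when the edge $\{s,s\setminus\{j\}\}$ of the state-transition diagram has conductance $P_s$. Call a nonzero function *admissible* for link $i$ if it vanishes whenever $x_i=1$.

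***Lemma 1:*** We have $E[X_i]=W_i+1$ and

$$W_i=\max_{f\text{ admissible}}\frac{(Ef)^2}{\mathcal E(f)}.\tag{4}$$

If $E[f^2]\le\Lambda\,\mathcal E(f)$ for all admissible $f$, then $\Pr\{\tau_i>t\}\le(1-\theta_i)e^{-t/\Lambda}$.

***Proof:*** Let $h(s)$ be the mean of $\tau_i$ from state $s$. The generator applied to $h$ equals $-1$ on $\{x_i=0\}$. Hence the bilinear form associated with (3) satisfies $\mathcal E(h,f)=Ef$ for admissible $f$. Thus $\mathcal E(h)=W_i$, and Cauchy–Schwarz gives (4).

The generator restricted to $\{x_i=0\}$ is self-adjoint. Under the stated inequality its eigenvalues are at most $-1/\Lambda$, which gives the tail bound.

If link $i$ is initially active, the other links stay in their conditional equilibrium until its packet ends. Therefore $E[X_i]=W_i+\theta_i+E[x_ih(s\setminus\{i\})]$. The last term is $\mathcal E(h,1-x_i)=1-\theta_i$. □

## IV. ANALYSIS OF STARVATION DURATION

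In this section all $N$ links have intensity $\rho$. Define

$$M=\min\{N,\sqrt\rho\},\qquad T=\frac{\pi\rho}{4\ln M}.$$

### A. Waiting for the channel

***Theorem 1:*** Let $N,\rho\to\infty$ in any manner.

(i) On an even ring, $W_0\sim T/2$, and $\Pr\{\tau_0>tT\}\to\frac12e^{-t}$ for each $t>0$.

(ii) On an odd ring,

$$W_0\sim\frac T2\Big(1-\frac{\tanh u}{u}\Big),\qquad u=\frac N{\sqrt{8T}}.$$

If $u\to\infty$, the limit law in (i) also holds.

(iii) On a line, the conclusions of (i) hold for a link whose distance from the nearer end, divided by $\sqrt\rho$, tends to infinity.

***Proof:*** See Appendix A.

Thus an idle link on an even ring remains silent for an approximately exponential time with mean $T$. For $N\le\sqrt\rho$, this exceeds the trap duration (1) by a factor asymptotic to $\pi N^2/(16\ln N)$. Formula (1) is correct as a sojourn time, but it misses most of the starvation.

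On odd rings, $W_0\sim N^2/48$ when $u\to0$. Once $N$ is much larger than $\sqrt{\rho/\ln\rho}$, parity no longer matters.

### B. Throughput over a window

The ring simulations in [1, Fig. 9] measure throughput averaged over a window. For this measure even the logarithmic gain is absent.

***Theorem 2:*** Consider a ring with $N\ge4$, where $N$ is even or $N\ge\sqrt\rho$. There is an absolute constant $C$ such that, for $1\le t\le\rho$ and every threshold $h>0$,

$$\Pr\Big\{\frac1t\int_0^tx_0(r)\,dr<h\Big\}\ge\frac12-\frac Ch\sqrt{\frac t\rho}.$$

***Proof:*** See Appendix B.

Hence near-zero throughput persists over windows of length proportional to $\rho$, however large the ring is.

## V. LIMITS OF REMEDIES FOR TEMPORAL STARVATION

Ref. [1] observes by simulation that the adaptive intensities of [11] do not remove temporal starvation on a grid. We now bound what any fixed intensities can achieve on a line.

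### A. Fair intensities

Suppose that two links on a line conflict when their labels differ by less than $k$. Nearest-neighbor sensing is $k=2$. A common throughput must be below $1/k$ when $N\ge k$.

Represent an active link $j$ by a *rod* covering cells $j,\dots,j+k-1$. Uncovered cells are *vacant*; for $k=2$ they are the walls. Take the stationary tiling of $\mathbb Z$ in which successive tiles are independently a vacant cell, with probability $p$, or a rod. Every link is then active with probability

$$\theta=\frac{1-p}{p+k(1-p)}.$$

A state of links $1,\dots,N$ with $n$ active links and $\nu$ vacant cells in $[k,N]$ has probability $\theta(1-p)^{n-1}p^\nu$. This is the CSMA equilibrium for

$$\rho_j=(1-p)\,p^{-m_j},\qquad m_j=\#\big(\{j,\dots,j+k-1\}\cap\{k,\dots,N\}\big).\tag{5}$$

These are the fair intensities of [8]. If $\theta=1/k-\varepsilon$ and $\varepsilon\to0$, then $p\sim k^2\varepsilon$. Interior links have the common intensity $\rho=(1-p)/p^k$.

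### B. Nearest-neighbor sensing

Define

$$W^*(\varepsilon)=\frac{\pi}{128\,\varepsilon^2\ln(1/\varepsilon)}.$$

***Theorem 3:*** The following hold for small $\varepsilon$, with $o(1)$ terms depending only on $\varepsilon$.

(i) Let the contention graph be a tree, with arbitrary intensities. Suppose that link 0 lies on a path with at least $1/\varepsilon$ links on each side of it, and that all links of the path have throughput at least $1/2-\varepsilon$. Then $W_0\ge(1-o(1))W^*(\varepsilon)$.

(ii) On a line of any length $N\ge2$, the fair intensities with throughput $1/2-\varepsilon$ give $W_i\le(1+o(1))W^*(\varepsilon)$ for every link.

(iii) On a line with $N\ge1/\varepsilon$ and arbitrary intensities, suppose that $N^{-1}\sum_i\ln\theta_i\ge\ln\frac12-\varepsilon$. Then at least half of the links have $W_i\ge cW^*(\varepsilon)$, for an absolute constant $c$.

***Proof:*** See Appendix C.

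Parts (i) and (ii) determine the optimal worst-link wait for every $N\ge3/\varepsilon$. Part (iii) concerns logarithmic utility, which allows a few links to be sacrificed so as to cut the line into pieces. It shows that this improves the wait by at most a constant factor.

### C. Larger sensing ranges

***Theorem 4:*** Fix $k\ge3$, and let $\varepsilon$ be sufficiently small. Consider a line of $N\ge k$ links in which links at distance less than $k$ conflict.

(i) If all throughputs are at least $1/k-\varepsilon$, then every link at distance at least $1/\varepsilon$ from both ends has $W_i\ge c_k\varepsilon^{-2}$, whatever the intensities.

(ii) The fair intensities with throughput $1/k-\varepsilon$ give $W_i\le C_k\varepsilon^{-2}$ for every link.

***Proof:*** See Appendix D.

Under (5), links far from the ends therefore wait $\Theta(\rho^{2/k})$. This exponent lies strictly between 0 and 1, so it is not the depth of any trap.

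## VI. CONCLUSION

Short traps, or the absence of traps that silence a link, do not protect a large network from starvation. On long lines near capacity, starvation is forced by the throughput requirement, and we have found how much of it is unavoidable.

The sharp formulas are asymptotic and do not assert severe starvation at small $\rho$. We have not determined the leading constant for $k\ge3$. Non-exponential timers, unsaturated links and time-varying intensities are outside our results.

## APPENDIX A: PROOF OF THEOREM 1

The observed link is labeled 0, and "admissible" refers to it. The proof has four steps.

**Step 1:** We build a test function for (4), valid for arbitrary intensities.

**Step 2:** We bound the energy of every admissible function from below.

**Step 3:** We combine the bounds for even rings, lines, and odd rings with $u\to\infty$.

**Step 4:** We treat odd rings with bounded $u$.

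### 1. The test function

Let links $-R-1,\dots,R+1$ form a path in the contention graph, with $R\ge2$. Put $z_j=(1-x_{j-1})(1-x_{j+1})$. The *vote* of link $j$ is $v_j=z_j$ for even $j$ and $v_j=1-z_j$ for odd $j$. Votes are 1 inside even stretches and 0 inside odd stretches. Define

$$S_\pm=\sum_{j=1}^R\frac{v_{\pm j}}j,\qquad \Phi(t)=\frac4\pi\arctan e^{-t},\qquad f_R=(1-z_0)\,\Phi(S_+)\,\Phi(S_-).$$

Then $0\le f_R\le1$. The function is admissible because $x_0=1$ forces $z_0=1$.

Let $K$ be the number of walls in $[1,R+1]$. If $x_0=0$ and $K\ge2$, the first wall is at an odd position $a$ and the second at an even position $b$. Call this event $A_{ab}$. Each definition on the right of link 0 has a mirror image on the left.

***Lemma 2:*** In every state, $\sum_j(\Delta_jf_R)^2\le(1-x_0)(G_++G_-)$. Here $G_+=0$ if $K=0$, $G_+=C/R^2$ if $K=1$, and on $A_{ab}$,

$$G_+=\frac{32}{\pi^2(a^2+b^2)}+\frac C{b^2}\Big(\frac1a+\mathbf 1_{\{b=a+3\}}+K-2\Big).\tag{A1}$$

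The term $G_-$ is the mirror image of $G_+$.

***Proof:*** If $z_0=1$, it remains so when any link ends, and all differences vanish. Assume $z_0=0$, so that $x_0=0$.

An ending that keeps $z_0=0$ changes at most one of $S_\pm$, and $|\Delta_jf_R|\le|\Delta_j\Phi(S_\pm)|$ for that side. We treat the right side.

The ending of link $j$ changes $z_{j+1}$ only if there is a wall at $j+2$. It changes $z_{j-1}$ only if there is a wall at $j-1$. In particular, $S_+$ cannot change if $K=0$. If $K=1$, let $a$ be the position of the wall and put $b=R+1$.

A wall at $y$ accounts for at most two changed terms of $S_+$, of sizes $1/y$ and, if $y\ge3$, $1/(y-1)$. Both are at most $(1+2/a)/y$. One ending changes two terms only if two walls are at distance 3. Hence

$$|\Delta_jS_+|\le\frac Ca,\qquad\sum_j(\Delta_jS_+)^2\le\frac{CK}{a^2}.\tag{A2}$$

When $K=2$ and $b\ne a+3$, we have the sharper bound

$$\sum_j(\Delta_jS_+)^2\le2\Big(1+\frac Ca\Big)\Big(\frac1{a^2}+\frac1{b^2}\Big).\tag{A3}$$

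All votes with $a<j<b$ equal 1. Thus $S_+\ge\max\{0,\ln(b/a)-C/a\}$ both before and after any ending. Since $|\Phi'(t)|=2/(\pi\cosh t)$, between these two values of $S_+$ we have

$$|\Phi'|^2\le\Big(1+\frac Ca\Big)\frac{16}{\pi^2}\,\frac{a^2b^2}{(a^2+b^2)^2}.$$

Multiplying by (A3) gives $(1+C/a)\cdot32/(\pi^2(a^2+b^2))$. Multiplying by (A2) gives $CK/b^2$, which covers the other cases.

Finally, an ending changes $z_0$ only if exactly one of links $\pm1$ is active. Suppose that it is link $-1$. Then $a=1$, and $f_R$ drops by at most $\Phi(S_+)\le\frac4\pi e^{-S_+}\le C/b$. The square of this drop is absorbed in $G_+$ by enlarging $C$. □

Suppose now that, on each side of link 0,

$$E[K]\le\eta,\qquad\Pr(A_{ab})\le q_{ab},\qquad E[K-2;A_{ab}]\le\eta\,q_{ab}.\tag{A4}$$

We have $f_R=1$ when $x_0=0$ and neither side has a wall. Therefore

$$Ef_R\ge1-\theta_0-2\eta.\tag{A5}$$

Comparison with an integral gives $\sum_{a<b,\ a\text{ odd}}(a^2+b^2)^{-1}=\pi/(8b)+O(b^{-2})$. The sum of this over even $b\le R+1$ is $\frac\pi{16}\ln R+O(1)$. In (A1), the terms $1/(ab^2)$ and $\mathbf 1_{\{b=a+3\}}/b^2$ have bounded sums, while $\sum_{a<b}b^{-2}=O(\ln R)$. So if all $q_{ab}$ equal $q$,

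$$\mathcal E(f_R)\le q\Big[\Big(\frac4\pi+C\eta\Big)\ln R+C\Big]+\frac{C\eta}{R^2}.\tag{A6}$$

### 2. Lower bounds on the energy

Consider a ring or line. In Lemmas 3 and 4, the links mentioned are distinct and have a common intensity $\rho\ge1$, and $f$ is any admissible function.

***Lemma 3:*** Let $n\ge2$, and let $\mathcal G$ be the set of states in which all odd links among $-2n-1,\dots,2n+1$ are active. There are pairwise disjoint edge sets $H_s$, $s\in\mathcal G$, such that $H_s$ contributes at least

$$\frac{4\ln n-C}{\pi\rho}\,P_sf(s)^2$$

to $\mathcal E(f)$. The edges of $H_s$ change only these links and visit no state with more than $|s|$ active links. The only such state with exactly $|s|$ active links is $s$.

***Proof:*** Fix $s\in\mathcal G$. For $0\le i\le j\le n$ with $j\ge1$, form $s_{ij}$ by turning off the odd links $2i-1,\dots,2j+1$ and turning on the even links $2i,\dots,2j$. This state has probability $P_s/\rho$. Put $F(i,j)=f(s_{ij})$, so that $F(0,j)=0$. We use three kinds of routes.

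- For $0\le i<j$, go from $s_{ij}$ to $s_{i+1,j}$ by ending $2i$ and starting $2i-1$.
- For $1\le i<j$, go from $s_{ij}$ to $s_{i,j-1}$ by ending $2j$ and starting $2j+1$.
- For $i\ge1$, go from $s_{ii}$ to $s$ by ending $2i$, starting $2i-1$ and starting $2i+1$.

Let $H_s$ consist of the edges of these routes and of their mirror images. An edge is determined by its larger state and the link removed, and these pairs are distinct along all the routes. Different states of $\mathcal G$ differ outside the window, so the sets $H_s$ are disjoint.

Every edge used has conductance at least $P_s/\rho$. The routes on the right therefore contribute at least $P_s\mathcal A/(2\rho)$, where

$$\mathcal A=\sum(\nabla F)^2+\frac23\sum_{i=1}^n\big(f(s)-F(i,i)\big)^2.$$

The first sum is over routes of the first two kinds, and $\nabla F$ is the increment along a route.

Let $\psi(x,y)=\ln\min\{n,\sqrt{x^2+y^2}\}$. Send the following currents along the three kinds of routes, respectively:

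$$\begin{aligned}
&\psi(i+\tfrac12,j+\tfrac12)-\psi(i+\tfrac12,j-\tfrac12),\\
&\psi(i+\tfrac12,j-\tfrac12)-\psi(i-\tfrac12,j-\tfrac12),\\
&\psi(i+\tfrac12,i+\tfrac12)-\psi(i-\tfrac12,i-\tfrac12).
\end{aligned}$$

At each $(i,j)$ with $i\ge1$, inflow and outflow both equal $\psi(i+\frac12,j+\frac12)-\psi(i-\frac12,j-\frac12)$. For $j=n$ this uses the fact that $\psi(\cdot,n+\frac12)$ is constant. So all current originates at points where $F=0$. The total arriving at $s$ is $\ln(\sqrt2\,n)$. Consequently, the sum over routes of current times increment is $f(s)\ln(\sqrt2\,n)$.

The gradient of $\ln\sqrt{x^2+y^2}$ has squared length $1/(x^2+y^2)$, and truncation only reduces increments. Hence the squared currents leaving $(i,j)$, for $i<j$, total at most $(i^2+j^2)^{-1}+O(j^{-3})$. Their sum over all $i<j\le n$ is at most $\frac\pi4\ln n+C$. Currents of the third kind are $O(1/i)$, so their squares have bounded sum. Cauchy–Schwarz gives

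$$f(s)^2\ln^2n\le\Big(\frac\pi4\ln n+C\Big)\mathcal A.$$

Thus $\mathcal A\ge(\frac4\pi\ln n-C)f(s)^2$. Adding the left side proves the lemma. □

***Lemma 4:*** Consider links $-1,\dots,2n+1$. Let $B_+$ be the event that $x_0=0$ and there is a wall in $[1,2n+1]$. Then $E[f^2;B_+]\le4(n+1)^2\mathcal E(f)$.

***Proof:*** Let $s\in B_+$ have its first wall at $2m+1$. For $j=m,\dots,1$ in turn, end link $2j-1$ and start link $2j$. Then end link $-1$ if it is active, and start link 0.

This path has at most $2n+2$ edges, each of conductance at least $P_s$, and it ends where $f=0$. By Cauchy–Schwarz, $P_sf(s)^2$ is at most $2n+2$ times the energy on the path. An edge of the path, together with $m$ and the initial value of $x_{-1}$, determines $s$. So at most $2(n+1)$ paths use any edge. □

A state with $x_0=0$ lies in $\mathcal G$, in $B_+$, or in the mirror image $B_-$. For large $n$, the two lemmas give

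$$E[f^2]\le\Big(\frac{\pi\rho}{4\ln n-C}+8(n+1)^2\Big)\mathcal E(f).\tag{A7}$$

### 3. Even rings, lines, and odd rings with $u\to\infty$

On rings, (2) shows that all throughputs tend to $1/2$.

A line of $n$ links has partition function $Z_n=(\lambda_+^{n+2}-\lambda_-^{n+2})/D$, where $\lambda_\pm=(1\pm D)/2$ and $|\lambda_-/\lambda_+|=e^{-2\xi}$. Label the line $1,\dots,N$ for a moment. At distances much larger than $\sqrt\rho$ from the ends,

$$\theta_j=\frac{\rho Z_{j-2}Z_{N-j-1}}{Z_N}\to\frac12,\qquad\delta_e=\frac{Z_{e-2}Z_{N-e}}{Z_N}\sim\frac1D.$$

Take $n=\lfloor M/\ln M\rfloor$. The coefficient in (A7) is then asymptotic to $T$. By Lemma 1,

$$\Pr\{\tau_0>tT\}\le\big(\tfrac12+o(1)\big)e^{-(1-o(1))t},\tag{A8}$$

with $o(1)$ terms independent of $t$. In particular, $W_0\le(1+o(1))T/2$.

For the lower bound, take $s\in A_{ab}$. Replace the active even links between the two walls by the odd links $a,a+2,\dots,b-1$. The resulting state $s'$ satisfies

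$$P_{s'}=\rho P_s,\qquad x_1(s')=1,\qquad K(s')=K(s)-2.\tag{A9}$$

For fixed $a,b$ this map is injective. Hence $\Pr(A_{ab})\le\theta_1/\rho$ and $E[K-2;A_{ab}]\le E[K]/\rho$. So (A4) holds with

$$q=\frac{1+o(1)}{2\rho},\qquad\eta=3(R+1)\bar\delta,$$

where $\bar\delta$ is the largest wall probability in the window. We choose $R$ as follows.

- On even rings, $\bar\delta\le M/\rho$. Take $R=\lceil M/\sqrt{\ln M}\rceil$.
- In the other two cases, $\bar\delta\le C/M$ and $M^2/T\to\infty$. Take $R=\lceil\sqrt T\rceil$.

In every case $R\to\infty$, $R=o(M)$, $\eta\to0$ and $\eta/R^2=o(1/T)$. By (A5) and (A6), $Ef_R\ge\frac12-o(1)$ and $\mathcal E(f_R)\le(1+o(1))/(2T)$. Now (4) gives $W_0\sim T/2$.

The left side of (A8) has integral $W_0/T\to1/2$ over $t>0$. Together with (A8), this shows that it converges to $\frac12e^{-t}$ in $L^1$. Since it is monotone, it converges at every $t>0$.

### 4. Odd rings with bounded $u$

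By passing to subsequences, it remains to treat $N=2L+1$ with $u\to u_0<\infty$. Then $N^2=o(\rho)$ and $M=N$.

The total number $V$ of walls is odd, and $E[V]\le1+o(1)$ by (2). Hence $E[V;V\ge3]=o(1)$. Each of the $N$ one-wall states has probability $(1-o(1))/N$.

For $\phi$ on $[0,1]$ vanishing at both ends, put

$$J(\phi)=\int_0^1\big(\phi'^2+4u_0^2\phi^2\big).$$

Let $\phi_*$ solve $-\phi_*''+4u_0^2\phi_*=1$ with zero boundary values. It is smooth, nonnegative and symmetric about $1/2$. Solving the equation gives

$$\gamma:=\int\phi_*=\frac{1-(\tanh u_0)/u_0}{4u_0^2},$$

read as $1/12$ when $u_0=0$. Integration by parts and Cauchy–Schwarz give $J(\phi_*)=\gamma$ and $(\int\phi)^2\le\gamma J(\phi)$. The claim to be proved is $W_0\sim\gamma N^2/4$.

*Upper bound.* Let $f$ be admissible. For $0\le m\le L$, let $F_m$ be its value at the state whose only wall is at $2m+1$. These are all the one-wall states with $x_0=0$. Consecutive ones are joined by a two-edge move of the wall. One more move at either end activates link 0, so we set $F_{-1}=F_{L+1}=0$.

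Keep $n=\lfloor N/\ln N\rfloor$. For $n+2\le m\le L-n-2$, the state lies in $\mathcal G$ and its wall moves involve links outside the window. Its set $H_s$ is therefore disjoint from all wall moves. Lemma 3 gives

$$\mathcal E(f)\ge\frac{1-o(1)}N\Big[\frac12\sum_{m=-1}^L(F_{m+1}-F_m)^2+\frac1T\sum_{m=n+2}^{L-n-2}F_m^2\Big].$$

Let $\phi$ be piecewise linear with $\phi\big(\frac{m+1}{L+2}\big)=F_m$. The first sum equals $\int\phi'^2/(L+2)$. We have $|\phi(x)-\phi(y)|^2\le|x-y|\int\phi'^2$ and $n=o(L)$, so the second sum equals $L\big(\int\phi^2+o(1)\int\phi'^2\big)$. Since $N^2/(2T)=4u^2$, we obtain $N^2\mathcal E(f)\ge(1-o(1))J(\phi)$, uniformly in $f$.

Every state of an odd ring has a wall. Lemma 4 on both sides, with $\lceil N/4\rceil$ in place of $n$, gives $E[f^2]\le CN^2\mathcal E(f)$. By Cauchy–Schwarz, states with $V\ge3$ contribute $o(N)\sqrt{\mathcal E(f)}$ to $Ef$. Thus

$$|Ef|\le\big(\tfrac12+o(1)\big)\Big|\int\phi\Big|+o(N)\sqrt{\mathcal E(f)}\le\Big(\frac{\sqrt\gamma}2+o(1)\Big)N\sqrt{\mathcal E(f)}.$$

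The upper bound follows from (4).

*Lower bound.* Fix a small $\beta>0$ and let $R=\lfloor\beta N\rfloor$. Using labels $1,\dots,N-1$ for the votes, put

$$g=\frac1{N-1}\sum_{j=1}^{N-1}v_j,\qquad\varphi=\phi_*(g).$$

Reflection about link 0 sends $g$ to $1-g$, so it preserves $\varphi$. If $x_0=0$ and the only wall is at $y$, then $g=1-y/N+O(1/N)$. Hence $E[f_R\varphi]\ge\gamma/2-O(\beta)-o(1)$.

Only states with $x_0=0$ contribute to $\mathcal E(f_R\varphi)$. In these states

$$|\Delta_j(f_R\varphi)|\le|\Delta_j\varphi|+\varphi\,|\Delta_jf_R|.$$

We bound the energy of each term on $\{V=1\}$ and on $\{V\ge3\}$.

When $V=1$, at most two endings change $g$, each by $1/(N-1)$. So the first term has energy at most $N^{-2}(\int\phi_*'^2+o(1))$. The second term vanishes unless the wall is within $R+1$ positions of link 0. This event has probability $O(\beta)$, and on it $\varphi=O(\beta)$. By Lemma 2, the second term has energy $O(\beta^3/R^2)=O(\beta N^{-2})$.

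When $V\ge3$, we have $\sum_j(\Delta_j\varphi)^2\le CV/N^2$, so the first term has energy $o(N^{-2})$. For the second term, use Lemma 2. The case $K=1$ contributes $o(R^{-2})$. The error terms of (A1) contribute $(O(\beta)+o(1))N^{-2}$, as in (A6), because $\eta=O(\beta)$ and $(\ln N)/\rho=O(N^{-2})$. The map (A9) changes $g$ by $O(\beta)$, so

$$E[\varphi^2;A_{ab}]\le\frac{E[\varphi^2;x_1=1]+O(\beta)}\rho=\frac1{2\rho}\Big(\int\phi_*^2+O(\beta)+o(1)\Big).$$

Summing the main term of (A1) over both sides therefore gives at most $N^{-2}\big(4u_0^2\int\phi_*^2+O(\beta)+o(1)\big)$.

The triangle inequality on each of the two classes yields

$$N^2\mathcal E(f_R\varphi)\le J(\phi_*)+O(\sqrt\beta)+o(1).$$

Apply (4), let $N\to\infty$, and then let $\beta\to0$. This gives $W_0\ge(1-o(1))\gamma N^2/4$. □

## APPENDIX B: PROOF OF THEOREM 2

By (2), $\delta\le2M/\rho$. Put $R=\min\{N-2,\lceil\sqrt t\rceil\}$ and $g=R^{-1}\sum_{j=1}^Rv_j$. Then $g=x_0$ unless there is a wall in $[1,R+1]$.

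An ending changes at most two votes. Vote $j$ can be changed by at most one ending, and only if there is a wall at $j$ or $j+1$. Hence $\mathcal E(g)\le4\delta/R$.

For a stationary reversible chain, the spectral theorem gives $E[(g(r)-g(0))^2]\le2r\mathcal E(g)$. So for $0\le r\le t$,

$$\Pr\{x_0(r)\ne x_0(0)\}\le2(R+1)\delta+\frac{8t\delta}R\le C\sqrt{t/\rho}.$$

The last step uses $\delta\le2/\sqrt\rho$, $\delta/N\le2/\rho$ and $1\le t\le\rho$. Integrating over $r$ gives

$$E\Big[\frac1t\int_0^tx_0(r)\,dr;\ x_0(0)=0\Big]\le C\sqrt{t/\rho}.$$

Since $\Pr\{x_0(0)=0\}\ge1/2$, Markov's inequality completes the proof. □

## APPENDIX C: PROOF OF THEOREM 3

**Part (i).** In a tree, the variables $x_j$ along a path form a Markov chain. Put

$$p_e=\Pr\{x_e=0\mid x_{e-1}=0\}=\frac{\delta_e}{\delta_e+\theta_e}.$$

Given all path variables up to $x_{e-1}$, a wall at $e$ has probability at most $p_e$. Therefore (A4) holds on the right with

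$$q_{ab}=\delta_ap_b,\qquad\eta=\sum_{e=1}^{R+1}p_e,\tag{C1}$$

and likewise on the left.

The throughput assumption gives $\delta_e\le2\varepsilon$, $p_e\le4\varepsilon$ and $1-\theta_0\ge\theta_1\ge\frac12-\varepsilon$. We may thus use $q=8\varepsilon^2$ and $\eta=4\varepsilon(R+1)$. Take $R=\lceil1/(\varepsilon\sqrt{\ln(1/\varepsilon)})\rceil$. By (A5) and (A6),

$$Ef_R\ge\frac12-o(1),\qquad\mathcal E(f_R)\le(1+o(1))\frac{32}\pi\varepsilon^2\ln\frac1\varepsilon.$$

Now apply (4).

**Part (ii).** The equilibrium of a fair line is a marginal of that of any longer fair line with the same $p$. Both $Ef$ and the energy (3) depend only on the joint law of the variables that $f$ uses. By (4), extending the line at either end can only increase $W_i$.

We may therefore assume that link $i$ is far from both ends. The interior intensity is $\rho\sim1/(16\varepsilon^2)$. Use (A7) with $n=\lfloor\sqrt\rho/\ln\rho\rfloor$. Lemma 1 gives

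$$W_i\le\Big(\frac12+o(1)\Big)\frac{\pi\rho}{4\ln\sqrt\rho}=(1+o(1))W^*(\varepsilon).$$

**Part (iii).** We have $\ln(1+w)\le w-w^2/4$ for $-1<w\le1$, and $\sum_e\delta_e\le1+\sum_i(1-2\theta_i)$. Taking $w=2\theta_i-1$ gives

$$\sum_e\delta_e+\frac14\sum_i(1-2\theta_i)^2\le\varepsilon N+1\le2\varepsilon N.$$

Let $R+1=\lfloor1/(1000\varepsilon)\rfloor$. Discard the following links:

- those with $\theta_i\notin[1/4,3/4]$, at most $32\varepsilon N$ in number;
- the first and last $R+1$ links, at most $N/500$ in number;
- those with $\delta_{i+1}+\dots+\delta_{i+r}>20\varepsilon r$ for some $r$, or with the mirror-image property.

To count the last group, take its leftmost link $i$ with the right-hand property, remove the block $i,\dots,i+r-1$, and repeat. The blocks cover all such links and use disjoint sets of wall positions. Their total length is at most $2\varepsilon N/(20\varepsilon)=N/10$. The left-hand property removes at most $N/10$ more. So at least half of the links remain.

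Relabel a remaining link as 0. On each side, the expected number of walls in the first $R+1$ positions is at most $0.02$. Without such a wall, $x_{e-1}$ equals $x_0$ or $1-x_0$ according to parity. Thus $\Pr\{x_{e-1}=0\}\ge1/5$ and $p_e\le5\delta_e$. In (C1) we get $\eta\le0.1$, and (A5) gives $Ef_R\ge0.05$.

By Lemma 2, the right side contributes at most

$$\frac C{R^2}+C\sum_{a<b\le R+1}\frac{\delta_a\delta_b}{b^2}\le\frac C{R^2}+C\varepsilon\sum_{b\le R+1}\frac{\delta_b}b\le C\varepsilon^2\ln\frac1\varepsilon$$

to $\mathcal E(f_R)$. Both steps use $\sum_{e\le r}\delta_e\le20\varepsilon r$, the second through partial summation. The left side is the same, and (4) finishes the proof. □

## APPENDIX D: PROOF OF THEOREM 4

Constants in this appendix may depend on $k$. The observed link is labeled 0.

**Part (i).** Away from the ends, cell $e$ is vacant with probability $\delta_e=1-\sum_{j=e-k+1}^e\theta_j\le k\varepsilon$. Given that links $e-k+1,\dots,e-1$ are idle, the links from $e$ onward are independent of the earlier ones. So, given all links before $e$, cell $e$ is vacant with probability at most $\delta_e/(\delta_e+\theta_e)\le C\varepsilon$. Any $k$ specified cells are therefore all vacant with probability at most $C\varepsilon^k$.

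Call link $j$ *foreign* if $j\not\equiv1\pmod k$. Let $d$ be the distance from 0 to the nearest active foreign link. Put

$$R=\lfloor1/(8k^2\varepsilon)\rfloor,\qquad f=\min\{1,d/R\}.$$

This function is admissible. It equals 1 if link 1 is active and no cell of $[-R,R]$ is vacant. Hence $Ef\ge1/k-\varepsilon-(2R+1)k\varepsilon\ge1/(2k)$.

Only the ending of a unique nearest active foreign link $j$, with $|j|<R$, can change $f$. If another active foreign link lies within $2k$ of $j$, the change is at most $2k/R$.

Otherwise, consider the two blocks of the form $[mk+1,(m+1)k]$ that meet rod $j$. They contain $k$ cells outside that rod. A non-foreign rod covering one of them would overlap rod $j$. A foreign rod covering one would lie within $2k$ of $j$. So these $k$ cells are vacant. Summing over the possible $j$,

$$\mathcal E(f)\le4k^2/R^2+CR\varepsilon^k\le C\varepsilon^2,$$

because $k\ge3$. Now apply (4).

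**Part (ii).** We use one external fact. For the uniform distribution on two-letter words of length $r$ with fixed letter counts,

$$\operatorname{Var}F\le Cr^2\sum_{i=1}^{r-1}E(F-F\circ\sigma_i)^2,\tag{D1}$$

where $\sigma_i$ exchanges positions $i$ and $i+1$. This holds because symmetric exclusion on a path has the same spectral gap as a single random walk, namely $2(1-\cos(\pi/r))$ [12].

Regard an admissible $f$ as a function of the stationary tiling of $\mathbb Z$. This changes neither $Ef$ nor $\mathcal E(f)$.

Let $m$ be the largest integer such that $[-m,m]$ contains at most $4k$ vacant cells. Then $m\ge2k-1$, and the number $\nu$ of these vacancies is $4k-1$ or $4k$. Let $\mathcal F$ record $m$, $\nu$ and all rods not contained in $[-m,m]$.

The cells of $[-m,m]$ left uncovered by those rods form an interval $[-\ell,\ell']$ with $m-k<\ell,\ell'\le m$. It holds $\nu$ vacancies and some number $n$ of rods. Rearranging these tiles does not change $\mathcal F$. So, given $\mathcal F$, all $\binom{n+\nu}\nu$ arrangements are equally likely.

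We claim that $\Pr\{x_0=1\mid\mathcal F\}\ge c$ whenever $n\ge1$. After placing a rod at 0, there is room for

$$\Big\lfloor\frac\ell k\Big\rfloor+\Big\lfloor\frac{\ell'+1-k}k\Big\rfloor\ge n-1$$

further rods, since $\nu\ge2(k-1)$. This proves the claim for bounded $m$. For large $m$, put $\ell\bmod k$ vacancies to the left of that rod and the rest to its right. This gives at least $cm^\nu$ arrangements, out of at most $Cm^\nu$, and proves the claim.

Since $f$ vanishes on $\{x_0=1\}$, it follows that $E[f^2\mid\mathcal F]\le C\operatorname{Var}(f\mid\mathcal F)$ when $n\ge1$. Exchanging a rod with an adjacent vacancy consists of one ending and one start. Each edge serves at most two such exchanges. Therefore (D1) gives

$$E[f^2\mid\mathcal F]\le Cm^2\,E\Big[\sum_j(\Delta_jf)^2\,\Big|\,\mathcal F\Big]\qquad(n\ge1).$$

If $n=0$, link 0 is idle and unblocked. Detailed balance then gives $E[f^2;n=0]\le\mathcal E(f)/\rho$. Applying Cauchy–Schwarz first conditionally and then over $\mathcal F$,

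$$E|f|\le\Big(C\sqrt{E[m^2]}+\rho^{-1/2}\Big)\sqrt{\mathcal E(f)}.$$

Finally, $m$ is less than the position of the $(4k+1)$-st vacancy to the right of cell 0. That position is at most $k$ plus $k$ times a sum of $4k+1$ geometric variables of mean $1/p$. Hence $E[m^2]\le C/p^2\le C\varepsilon^{-2}$, and (4) gives $W_0\le C\varepsilon^{-2}$. □
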